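\documentclass[letterpaper]{article}
\usepackage[round]{natbib}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,xspace,enumitem}

\newcommand{\ssc}{SSC\xspace}
\newcommand{\prepare}{\textsc{Prepare}\xspace}
\newcommand{\sample}{\textsc{Sample}\xspace}
\newcommand{\round}{\textsc{Round}\xspace}
\newcommand{\cover}{\textsc{Cover}\xspace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sd}{\mathbin{\triangle}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\begin{document}

\title{A Fixed-Parameter Bicriteria Algorithm for Covering\\ Many Non-Monotone Submodular Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Simultaneous Submodular Cover (\ssc) asks for a cheapest subset of an $n$-element ground set on which each of $m$ non-negative submodular functions reaches its own threshold. The functions need not be monotone, so the constraints can neither be merged into one nor be solved separately. We give a randomized algorithm that, on every feasible instance, reaches a $1/2-\epsilon$ fraction of all $m$ thresholds at no more than $5+\epsilon$ times the optimal cost. It uses $\exp(O(\epsilon^{-3}m\ln^2(m/\epsilon)))\,\poly(n)$ time and value queries. The fraction $1/2$ is known to be best possible already for $m=1$. We prove that the dependence on $m$ is optimal up to the logarithmic factors in the exponent: reaching any fixed positive fraction of all thresholds takes $2^{\Omega(m)}$ queries, whatever the cost. If every marginal value is at most an $O(\epsilon^2/\ln(m/\epsilon))$ fraction of its threshold in absolute value, with a small enough constant, then the cost factor drops to $3+\epsilon$ and the time is polynomial in $m$ as well.
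\end{abstract}

\section{Introduction}
Coverage, diversity, revenue and the size of a cut are all commonly modeled by submodular functions. A function $f$ on the subsets of a universe $U$ is \textit{submodular} if $f(A)+f(B)\geq f(A\cup B)+f(A\cap B)$ for all $A,B\subseteq U$, and it is \textit{monotone} if adding elements never lowers its value. This paper studies how to meet many requirements of this kind with one cheap set.

\begin{problem}[\ssc]
Given submodular functions $f_1,\dots,f_m:2^U\to\mathbb{R}_{\geq0}$ on a universe of size $n$, thresholds $\tau_1,\dots,\tau_m>0$ that some set meets simultaneously, and costs $w:U\to\mathbb{R}_{\geq0}$, find a set attaining
$$OPT=\min\Big\{\sum_{u\in S}w(u)\;:\;S\subseteq U,\ f_i(S)\geq\tau_i\text{ for all }i\Big\}.$$
\end{problem}

An $(\alpha,\beta)$-\textit{bicriteria} solution is a set $S$ of cost at most $\alpha\,OPT$ with $f_i(S)\geq\beta\tau_i$ for every $i$. All of these inequalities must hold for the same set, and not merely in expectation.

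Much of the modeling power of monotone submodular cover comes from its closure under conjunction: $m$ monotone constraints are equivalent to one constraint on the submodular function $\sum_i\min\{f_i,\tau_i\}$. Without monotonicity, truncation destroys submodularity, and the union of good solutions can have value zero. \citet{crawford} showed that one non-monotone constraint admits an $(O(1/\epsilon^2),1/2-\epsilon)$-bicriteria algorithm and that $1/2$ cannot be exceeded. That result does not apply to, say, a summary that must be diverse for each of several user groups, or a vertex set that must cut enough weight in each of several networks.

Two constraints already defeat the method of \citeauthor{crawford}, which filters $U$ down to a cheap subset and then optimizes inside it. Let $U=\{a,u_1,\dots,u_{n-1}\}$, let all costs and thresholds be $1$, and for a hidden index $j^*$ let
$$f_1(S)=[u_{j^*}\in S]+[a\notin S]\cdot|\{j\neq j^*:u_j\in S\}|,\qquad f_2(S)=[a\in S].$$
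Both functions are positive only on supersets of $\{a,u_{j^*}\}$. Yet the $u_j$ are indistinguishable on sets that omit $a$, so a filter that has not looked at $a$ cannot tell which one to keep. Thus the elements that are useful for one constraint depend on the choices forced by the others. One could guess the critical elements of an optimal solution, but that puts $m$ in the exponent of $n$. We show that such enumeration is unnecessary.

\textbf{Contributions.}
The main result is the randomized algorithm \cover of Section~\ref{sec:cover}. On every instance of \ssc it finds a $(5+\epsilon,1/2-\epsilon)$-bicriteria solution with constant probability, in time
$$\exp\big(O(\epsilon^{-3}m\ln^2(m/\epsilon))\big)\cdot\poly(n)$$
(Theorem~\ref{thm:main}). The degree of the polynomial is an absolute constant. The optimal value guarantee for one constraint therefore extends to $m$ constraints, with a cost factor that grows with neither $m$ nor $1/\epsilon$. For fixed $\epsilon$, the time is polynomial up to $m=O(\ln n/(\ln\ln n)^2)$.

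Theorem~\ref{thm:lower} shows that this range is nearly the largest possible. For every fixed $\beta>0$, reaching a $\beta$ fraction of all thresholds requires $2^{\Omega(m)}$ value queries, even if $n\leq m$ and cost is ignored. No complexity assumption is needed.

The exponential dependence is caused by large marginal values. If all marginal values of each $f_i$ are at most $c\,\epsilon^2\tau_i/\ln(m/\epsilon)$ in absolute value, for a small constant $c$, then a $(3+\epsilon,1/2-\epsilon)$-bicriteria solution can be found in time $\poly(n,m,1/\epsilon)$ (Theorem~\ref{thm:small}).

The proof of Theorem~\ref{thm:main} starts from the fact that, for fixed $\epsilon$, an optimal solution is sensitive to only $O(m\ln(2m))$ elements. Some of these must be included and some must be excluded. \prepare (Section~\ref{sec:prepare}) handles each element of the first kind by finding it on a list whose length is independent of $n$, or else buying two substitutes that cost no more than it does. \sample and \round (Sections~\ref{sec:sample} and~\ref{sec:round}) then search for a product distribution that serves all constraints at once. If the search fails, a random iteration of it exposes an element of the second kind, with probability independent of $n$.

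We do not claim that the cost factors $5$ and $3$ are optimal. The algorithms are offline, and we do not optimize the polynomial factors in their running times.

\textbf{Definitions and Notation.}
1) $S+u=S\cup\{u\}$, $S-u=S\setminus\{u\}$, and $f(u\mid S)=f(S+u)-f(S)$ is a marginal value. 2) For a vector $k$, $k(S)=\sum_{u\in S}k_u$. 3) $S\sd T$ is the symmetric difference, $\mathbf{1}_S$ is the indicator vector of $S$, and $[\cdot]$ is the indicator of a condition. 4) $x_+=\max\{x,0\}$. 5) The functions are accessed by value queries, and queries and arithmetic operations take unit time.

\section{Related Work}
\label{sec:related}
Unconstrained maximization of a non-negative submodular function has optimal ratio $1/2$. The query lower bound is due to \citet{fmv}, and the double greedy algorithm of \citet{bfns} matches it. For cover with one non-monotone constraint, \citet{iyer} gave a reduction to budgeted maximization, and \citet{crawford} reached the fraction $1/2-\epsilon$ with cost factor $O(1/\epsilon^2)$. \citet{fk} lowered this factor to $O(1/\epsilon)$, and \citet{liu} obtained that bound for budgeted maximization with a number of queries linear in $n$. \citet{ccc} add partition constraints to a single non-monotone function. These papers do not treat several non-monotone functions.

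For monotone functions, the greedy analysis of \citet{wolsey} applies to any number of constraints through truncation \citep{krause}. \citet{cvz} obtain the ratio $1-1/e-\epsilon$ simultaneously for a fixed number of monotone objectives under a matroid constraint. \citet{ciqvz} reach a $1-1/e-\epsilon$ fraction of $m$ monotone thresholds with cost factor $O(\epsilon^{-1}\ln m)$. Closest to our problem, \citet{bck} reduce the expected cost factor to $1+\epsilon$ for fixed $m$. They assume monotonicity, and they enumerate a number of optimal elements that grows with $m$.

The closest non-monotone result that we know concerns explicit constraint satisfaction problems. \citet{bks} reach a $1/2-\epsilon$ fraction of $m$ jointly feasible targets for Boolean Max-2-CSP, which includes directed cuts, in time $\exp(O(\epsilon^{-2}m^4\ln(m/\epsilon)))\,\poly(n)$. Their problem has no costs. They also rule out polynomial time for $m=\omega(\ln n)$ under the Exponential Time Hypothesis. For directed cuts, Theorem~\ref{thm:main} makes the exponent nearly linear in $m$ and adds a cost guarantee.

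Several of our tools are borrowed. Lemmas~\ref{lem:smooth} and~\ref{lem:weights} are forms of classical facts about convolutions and greedy vectors \citep{edmonds,lovasz}. The analysis of \sample modifies the hybrid argument for double greedy, and on large coordinates it uses the rounding function $1/4+p/2$ of \citet{trevisan}. Paying for missed elements with the additive term $f(\emptyset)/4$ in the double greedy guarantee is an idea used by \citet{fk}. Combining an affine comparison inequality with projected gradient ascent \citep{zinkevich} is central to recent work on a single objective \citep{al,cglsz}. The skipping of disjoint proposals in \prepare resembles sunflower arguments from parameterized algorithms. The lower bound adapts the matroid rank functions of \citet{bh} and the distance amplification of \citet{abnnr}.

\section{Algorithms and Theoretical Guarantees}
\label{sec:algorithms}
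We begin with the limits on any algorithm for \ssc. For $m=1$, a fixed fraction above $1/2$ requires exponentially many queries in $n$ \citep{fmv,crawford}. The next theorem shows that every positive fraction requires exponentially many queries in $m$. Its proof is in the appendix.

\begin{theorem}
\label{thm:lower}
For every $\beta\in(0,1]$ there is $c>0$ such that the following holds for infinitely many $m$. Suppose that a randomized algorithm, on every instance of \ssc with $m$ constraints and $n\leq m$, returns with probability at least $1/2$ a set $S$ with $f_i(S)\geq\beta\tau_i$ for all $i$. Then it makes at least $2^{cm}$ value queries in the worst case.
\end{theorem}

For the algorithms, we scale the functions so that every $\tau_i=1$. We assume that $1/\epsilon$ is an integer and at least $24$, and we set
\begin{equation}
\label{eq:parameters}
\eta=\frac{1}{\lceil 48\epsilon^{-2}\ln(4m/\epsilon)\rceil},\qquad
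\theta=\epsilon\eta,\qquad
\delta=\frac{\theta}{3m},\qquad
D=\frac{2m}{\delta}.
\end{equation}
A submodular function can be minimized in strongly polynomial time \citep{schrijver}. Its minimizers are closed under union, so the largest one can also be found in polynomial time. Two consequences are used throughout.

\begin{lemma}
\label{lem:smooth}
Let $f:2^V\to\mathbb{R}_{\geq0}$ be submodular, let $r,s\in[0,\infty]^V$, and define
$$g(S)=\min_{T\subseteq V}\big\{f(T)+r(S\setminus T)+s(T\setminus S)\big\}.$$
Then $g$ is submodular, $0\leq g\leq f$, and $-s_u\leq g(u\mid S)\leq r_u$. Moreover, $g$ can be evaluated in polynomial time.
\end{lemma}
\begin{proof}
For each $u$, the indicators $[u\in S\setminus T]$ and $[u\in T\setminus S]$ are submodular in the pair $(S,T)$. If $T$ and $T'$ are minimizers for $S$ and $S'$, then using $T\cup T'$ for $S\cup S'$ and $T\cap T'$ for $S\cap S'$ proves submodularity. Taking $T=S$ gives $g\leq f$. Using a minimizer for $S$ at $S+u$, and conversely, bounds the marginal values. Each evaluation is a submodular minimization.
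\end{proof}

\begin{lemma}
\label{lem:weights}
Let $f:2^V\to\mathbb{R}_{\geq0}$ be submodular and $A\subseteq V$. In polynomial time one can compute $k\in\mathbb{R}_{\geq0}^V$ with $k(A)\leq1$ and $k(V\setminus A)\leq1$ such that
$$f(S)\geq\big(1-k(S\sd A)\big)f(A)\qquad\text{for all }S\subseteq V.$$
\end{lemma}
\begin{proof}
If $f(A)=0$, take $k=0$. Otherwise scale so that $f(A)=1$. For $Z\subseteq V\setminus A$ let $d(Z)=\min_{Z'\subseteq Z}f(A\cup Z')$. This function is non-negative and non-increasing, $d(\emptyset)=1$, and $d$ is submodular by Lemma~\ref{lem:smooth}. Order $V\setminus A$, and let $-k_u$ be the marginal value of $u$ under $d$ with respect to its predecessors. Then $k_u\geq0$ and $k(V\setminus A)\leq1$, and submodularity gives $f(A\cup Z)\geq d(Z)\geq1-k(Z)$. Define $k$ on $A$ in the same way from the submodular function $Z\mapsto f(A\setminus Z)$. Then $f(S)+f(A)\geq f(S\cup A)+f(S\cap A)\geq2-k(S\sd A)$.
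\end{proof}

We call $k$ the \textit{loss weights} of $f$ at $A$. Taking expectations in Lemma~\ref{lem:weights} recovers a familiar sampling bound: if a random set $A'\subseteq A$ contains each element of $A$ with probability at least $x$, then
\begin{equation}
\label{eq:sampling}
\E f(A')\geq x f(A).
\end{equation}

\subsection{The Algorithm \prepare}
\label{sec:prepare}
\prepare commits to a set $X$, discards some elements, and leaves a set $V$ undecided. Its goal is the following condition.

\begin{definition}
\label{def:prepared}
A pair $(X,V)$ of disjoint subsets of $U$ is \emph{prepared} for $O'\subseteq V$ if, for each $i$, there are $\Delta_i\geq0$ and $\Gamma_i\subseteq V\setminus O'$ with $|\Gamma_i|\leq1/\eta$ such that
\begin{align}
f_i(X\cup T)&\geq2\Delta_i-3\epsilon-\eta|T| &&\text{for all }T\subseteq V,\label{eq:p1}\\
f_i(X\cup T)&\geq1-\epsilon-\Delta_i-\eta|T\sd O'| &&\text{for all }T\subseteq V\setminus\Gamma_i.\label{eq:p2}
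\end{align}
\end{definition}

Inequality~\eqref{eq:p2} says that $X\cup O'$ meets constraint $i$ up to a deficit of about $\Delta_i$, and that this is stable under changes that avoid $\Gamma_i$. Inequality~\eqref{eq:p1} says that $X$ alone has a stable value of about twice the deficit. The algorithms never know $O'$, $\Delta_i$ or $\Gamma_i$.

\prepare maintains a partition of $U$ into \textit{chosen} elements $X$, \textit{discarded} elements $Y$, \textit{skipped} elements $H$ and \textit{new} elements $N$. Let $V=H\cup N$. For the current partition, define
$$h_i(S)=\min_{Z\subseteq H}\big\{f_i(X\cup S\cup Z)+\eta|Z|\big\}\quad(S\subseteq V),
\qquad \mu_i(u)=h_i(u\mid\emptyset)\quad(u\in N).$$
By Lemma~\ref{lem:smooth}, $h_i$ is non-negative and submodular. It measures the value that remains when an adversary may insert skipped elements at price $\eta$ each.

\prepare also maintains a \textit{type} $t\in\{0,\theta,2\theta,\dots,1\}^m$. An element $u\in N$ is \textit{eligible} if $\mu_i(u)\geq t_i$ for every $i$ with $t_i>0$. The current \textit{proposal} is computed as follows. Let $u$ be a cheapest eligible element, with ties broken by a fixed order on $U$. Let $\rho^i$ be the loss weights at $\{u\}$ of $h_i$ restricted to subsets of $N$, and put
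$$K=\{v\in N-u:\rho^i_v>\delta/2\text{ for some }i\},\qquad P=K+u.$$
Thus $K$ lists the new elements that could noticeably lower some $h_i$ once $u$ is chosen. Note that $|K|\leq D$.

The input to \prepare is a \textit{program}, which is a sequence of the instructions listed in Algorithm~\ref{alg:prepare}. There are $\poly(m/\epsilon)$ different instructions. \prepare aborts if an instruction cannot be carried out.

\begin{algorithm}[t]
\caption{\prepare}\label{alg:prepare}
\textbf{Input}: a program\\
\textbf{Output}: disjoint sets $X,V\subseteq U$
\begin{algorithmic}[1]
\STATE $X,Y,H\gets\emptyset$; $N\gets U$; $t\gets0$
\FOR{each instruction of the program, according to its form}
\STATE $\mathsf{Type}(i,x)$, $x\in\{0,\theta,\dots,1\}$: set $t_i\gets x$
\STATE $\mathsf{In}(j)$, $j\leq D+1$: compute the proposal and move the $j$th element of $P$ to $X$
\STATE $\mathsf{Out}(j)$, $j\leq D+1$: compute the proposal and move the $j$th element of $P$ to $Y$
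\STATE $\mathsf{Skip}(j)$, $j\leq D$: $j$ times in a row, compute the proposal and move all of $P$ to $H$
\STATE $\mathsf{Accept}$: compute the proposal, move $u$ to $X$, and move $K$ to $Y$
\ENDFOR
\STATE \textbf{return} $(X,H\cup N)$
\end{algorithmic}
\end{algorithm}

\subsubsection{Theoretical Guarantees of \prepare}
\prepare runs in time polynomial in $n$, $m/\epsilon$ and the length of the program. The next lemma shows that some program of length independent of $n$ does what is needed.

\begin{lemma}
\label{lem:prepare}
Let $O$ be an optimal solution. There is a program of at most $15m/\theta$ instructions on which \prepare returns a pair $(X,V)$ that is prepared for $O'=O\cap V$ and satisfies $w(X)+3w(O')\leq5\,OPT$.
\end{lemma}
\begin{proof}
Let $k^i$ be the loss weights of $f_i$ at $O$. Since $f_i(O)\geq1$ and $f_i\geq0$,
\begin{equation}
\label{eq:minorant}
f_i(S)\geq1-k^i(S\sd O)\qquad\text{for all }S\subseteq U.
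\end{equation}
Let $J_i=\{u:k^i_u>\eta\}$ and $J=\bigcup_iJ_i$. Each of $J_i\cap O$ and $J_i\setminus O$ has at most $1/\eta$ elements.

We write the program while watching \prepare run. The elements $o\in J\cap O$ take turns. The turn of $o$ lasts as long as $o\in N$ and fewer than two proposals have been accepted during the turn. In each step of the turn, we first use $\mathsf{Type}$ instructions, on those coordinates that need to change, to set
$$t_i=\theta\left\lfloor\frac{\min\{k^i_o,\mu_i(o)_+\}}{\theta}\right\rfloor\ \text{ if }o\in J_i,
\qquad t_i=0\ \text{ otherwise}.$$
Now $o$ is eligible, so the proposal exists and $w(u)\leq w(o)$. We then apply the first of these rules that fits.
\begin{enumerate}[noitemsep,label=(\alph*)]
\item If $P$ meets $J$, take one element of $P\cap J$. Move it by $\mathsf{In}$ if it is in $O$, and by $\mathsf{Out}$ if it is not.
\item If $k^i(P)>\delta$ for some $i$, skip the proposal.
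\item Accept the proposal.
\end{enumerate}
Elements of $J$ leave $N$ only by rule (a), so $H\cap J=\emptyset$. Rule (a) is used at most $|J|\leq2m/\eta$ times, and rule (c) at most $2|J\cap O|\leq2m/\eta$ times. Also $|X|\leq3|J\cap O|\leq3m/\eta$, so $\delta|X|\leq\epsilon$.

\begin{claim}
\label{claim:decrease}
While $o$ remains in $N$, $\mu_i(o)$ never increases.
\end{claim}
To see this, consider moving one other element $v$ out of $N$. A move to $Y$ leaves $\mu_i(o)$ unchanged. A move to $X$ replaces it by $h_i(o\mid\{v\})\leq\mu_i(o)$. A move to $H$ replaces $h_i(S)$ by $\min\{h_i(S),h_i(S+v)+\eta\}$, so the new marginal value is at most $\max\{h_i(o\mid\emptyset),h_i(o\mid\{v\})\}=\mu_i(o)$. This proves the claim.

\textit{Length.} By Claim~\ref{claim:decrease}, a pair $(i,o)$ with $o\in J_i\cap O$ causes at most $2+k^i_o/\theta$ $\mathsf{Type}$ instructions: one to set $t_i$, one for each decrease, and one to reset it. These sum to at most $m(2/\eta+1/\theta)\leq3m/\theta$. Hence at most $7m/\theta$ instructions are not skips. The skipped proposals are disjoint, and each has $\sum_ik^i(P)>\delta$. Since $\sum_ik^i(U)\leq2m$, there are at most $D$ of them. Each maximal run of consecutive skips can therefore be written as one instruction, and the program has length at most $15m/\theta$.

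\textit{Cost.} Rule (c) adds cost at most $2w(O)$ to $X$, and rule (a) adds only elements of $O\setminus O'$. So $w(X)+3w(O')\leq5w(O)$.

\textit{Inequality \eqref{eq:p1}.} Let $\sigma_i$ be the sum of $t_i$ over the proposals accepted so far, minus $\delta|X|$. That sum never exceeds $2k^i(O)\leq2$. We show that at all times
\begin{equation}
\label{eq:invariant}
f_i(X\cup T)\geq\sigma_i-\eta|T\cap H|-\delta|T\cap N|\qquad\text{for all }T\subseteq V.
\end{equation}
Equivalently, $h_i(Z)\geq\sigma_i-\delta|Z|$ for all $Z\subseteq N$. At the start this follows from $f_i\geq0$. It is preserved when a new element moves to $Y$, when it moves to $H$ (because $\delta\leq\eta$), and when it moves to $X$ while $\sigma_i$ drops by $\delta$. This covers every case except an acceptance with $t_i>0$.

In that case let $\sigma'=\sigma_i+t_i\leq2$. Eligibility gives $h_i(\{u\})\geq h_i(\emptyset)+t_i\geq\sigma'$. For $Z\subseteq N\setminus P$, the definition of $K$ gives
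$$h_i(Z+u)\geq(1-\delta|Z|/2)_+\,h_i(\{u\})\geq\sigma'-\delta|Z|.$$
The left side is the value of $h_i(Z)$ after the acceptance, so \eqref{eq:invariant} is preserved.

From now on, all quantities refer to the final partition. Define
$$\Gamma_i=(J_i\setminus O)\cap V,\qquad
\Delta_i=\sum_{o\in J_i\cap O'}\min\{k^i_o,\mu_i(o)_+\}.$$
Each $o\in J_i\cap O'$ is still in $N$, so two proposals were accepted during its turn. By Claim~\ref{claim:decrease}, both had $t_i\geq\min\{k^i_o,\mu_i(o)_+\}-\theta$. Therefore $\sigma_i\geq2\Delta_i-2\theta/\eta-\epsilon=2\Delta_i-3\epsilon$, and \eqref{eq:invariant} implies \eqref{eq:p1}.

\textit{Inequality \eqref{eq:p2}.} Every element of $(X\setminus O)\cup(Y\cap O)$ belongs to an accepted proposal. The $k^i$-weight of this set is thus at most $2m\delta/\eta\leq\epsilon$. Moreover $k^i_v\leq\eta$ for $v\in H$. So \eqref{eq:minorant} gives
$$h_i(S)\geq1-\epsilon-k^i(S\sd O')\qquad\text{for all }S\subseteq V.$$
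Given $T\subseteq V\setminus\Gamma_i$, let $T'=\{o\in(J_i\cap O')\setminus T:\mu_i(o)_+<k^i_o\}$. Then
\begin{align*}
f_i(X\cup T)\geq h_i(T)
&\overset{(i)}{\geq}h_i(T\cup T')-\sum_{o\in T'}\mu_i(o)_+\\
&\geq1-\epsilon-k^i\big((T\sd O')\setminus T'\big)-\sum_{o\in T'}\mu_i(o)_+\\
&\overset{(ii)}{\geq}1-\epsilon-\eta|T\sd O'|-\Delta_i.
\end{align*}
Here (i) is submodularity. For (ii), an element of $T\sd O'$ outside $J_i$ is charged at most $\eta$. An element inside $J_i$ lies in $O'$, because $T$ avoids $\Gamma_i$, and it is charged exactly its term in $\Delta_i$.
\end{proof}

\subsection{The Algorithm \sample}
\label{sec:sample}
Fix a pair $(X,V)$. For $S\subseteq V$ define
\begin{align*}
\psi_i(S)&=\min_{T\subseteq S}\big\{f_i(X\cup T)+\eta|S\setminus T|\big\},\\
g_i(S)&=\min_{S\subseteq C\subseteq V}\big\{\psi_i(C)+3\eta|C\setminus S|\big\}
=\min_{T\subseteq V}\big\{f_i(X\cup T)+\eta|S\setminus T|+3\eta|T\setminus S|\big\}.
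\end{align*}
The two forms of $g_i$ agree because, for a given $T$, the best choice is $C=S\cup T$. By Lemma~\ref{lem:smooth}, both functions are non-negative and submodular, and $g_i(S)\leq f_i(X\cup S)$. The marginal values of $\psi_i$ are at most $\eta$, and those of $g_i$ lie in $[-3\eta,\eta]$. Let the \textit{closure} $\cl_i(S)$ be the largest minimizer of $\psi_i(C)+\eta|C\setminus S|$ over $S\subseteq C\subseteq V$. This minimum is at most $g_i(S)$ and $\psi_i\geq0$, so
\begin{equation}
\label{eq:size}
|\cl_i(S)\setminus S|\leq g_i(S)/\eta.
\end{equation}

\sample (Algorithm~\ref{alg:sample}) takes a vector $p\in[0,1]^V$ and an index $i$. Call $u$ \textit{small} if $p_u\leq1/6$ and \textit{large} otherwise, and let
$$z_u=\frac{3p_u}{1+3p_u}\ \text{ if $u$ is small},\qquad z_u=\frac14+\frac{p_u}2\ \text{ if $u$ is large}.$$
Then $z_u\leq3p_u$ for all $u$. Also $z_u\leq1/3$ for small $u$ and $z_u\geq1/3$ for large $u$. \sample returns a candidate set $R$, a superset $W$ of it, and a direction $c$ in which to move $p$. Each of $R$ and $W$ has a product distribution that does not depend on $i$. We write $G_i(p)=\E g_i(R)$.

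\begin{algorithm}[t]
\caption{\sample}\label{alg:sample}
\textbf{Input}: $p\in[0,1]^V$, $i\in\{1,\dots,m\}$\\
\textbf{Output}: $R\subseteq W\subseteq V$, $c\in[-1,1]^V$
\begin{algorithmic}[1]
\STATE Form $V_0$ by keeping each $u\in V$ independently with probability $1-\epsilon$
\STATE Form $R$ by keeping each $u\in V_0$ independently with probability $z_u$
\STATE $W\gets R\cup\{u\in V_0:u\text{ is large}\}$; $c\gets0$
\STATE List $V_0$ as $u_1,\dots,u_\nu$, small elements first and otherwise in the fixed order
\FOR{$j=1,\dots,\nu$}
\STATE $u\gets u_j$; $A\gets R\cap\{u_1,\dots,u_{j-1}\}$; $a\gets g_i(u\mid A)$
\IF{$u$ is small}
\STATE $c_u\gets\frac34(1-z_u)a$
\ELSE
\STATE $d\gets g_i(u\mid A\cup\{u_{j+1},\dots,u_\nu\})$; $c_u\gets\frac12(1-z_u)a+\frac12z_ud$
\ENDIF
\ENDFOR
\STATE \textbf{return} $(R,W,c)$
\end{algorithmic}
\end{algorithm}

\subsubsection{Theoretical Guarantees of \sample}
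The next lemma says that if $G_i(p)$ is noticeably below $1/2$, then either $c$ points toward $O'$ on average, or an element of $\Gamma_i$ tends to appear in a closure.

\begin{lemma}
\label{lem:sample}
Let $(X,V)$ be prepared for $O'$, and let $(R,W,c)$ be the output of \sample$(p,i)$. Let $\mathcal{E}$ be the event that $v\in\cl_i(W-v)$ for some $v\in\Gamma_i$. Then
$$\langle\E c,\mathbf{1}_{O'}-p\rangle\geq\frac12-2\epsilon-G_i(p)-\frac{\Pr[\mathcal{E}]}{\eta}.$$
\end{lemma}
\begin{proof}
We drop the index $i$. Define $g^*$ like $g$, except that inserting an element of $\Gamma$ has price $1$ instead of $3\eta$. Then $g^*$ is non-negative and submodular, and $g\leq g^*\leq g+|\Gamma|\leq g+1/\eta$. By \eqref{eq:p1} and \eqref{eq:p2},
\begin{equation}
\label{eq:gstar}
g^*(\emptyset)\geq2\Delta-3\epsilon,\qquad g^*(O')\geq1-\epsilon-\Delta.
\end{equation}
In the second bound, a set $T$ that meets $\Gamma$ pays a price of at least $1$, since $\Gamma\cap O'=\emptyset$. The algorithm cannot evaluate $g^*$, but the following claim lets it use $g$ instead.

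\begin{claim}
\label{claim:agree}
If $\mathcal{E}$ does not occur, then $g(S)=g^*(S)$ for every $S\subseteq V$ with $|S\setminus W|\leq1$.
\end{claim}
Suppose that $g(S)<g^*(S)$, and let $C\supseteq S$ attain the minimum in the first form of $g(S)$. Then $C\setminus S$ contains some $v\in\Gamma$. Let $F=\cl(W-v)$. It suffices to show that $v\in F$, so assume otherwise. Then $r=|C\setminus(F\cup S)|\geq1$. Since $v\notin S$, we also have $|S\setminus F|\leq1$. Let $C'=C\cap(F\cup S)$, which contains $S$. The optimality of $C$ gives $\psi(C')\geq\psi(C)+3\eta r$. The set $C'$ exceeds $C\cap F$ by at most one element, so $\psi(C\cap F)\geq\psi(C')-\eta$. By submodularity,
$$\psi(C\cup F)-\psi(F)+\eta|C\setminus F|\leq\psi(C)-\psi(C\cap F)+\eta(r+1)\leq2\eta(1-r)\leq0.$$
Hence $C\cup F$ is a minimizer in the definition of $\cl(W-v)$ that is larger than $F$. This contradiction proves the claim.

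Condition on $V_0$. For the analysis, draw a set $Q\subseteq V_0$ independently of $R$. It contains all large elements of $V_0$ and all of $O'\cap V_0$, and it contains each other $u\in V_0$ independently with probability $3z_u\leq1$. For $0\leq j\leq\nu$ let
$$A_j=R\cap\{u_1,\dots,u_j\},\quad
O_j=A_j\cup(O'\cap\{u_{j+1},\dots,u_\nu\}),\quad
Q_j=A_j\cup(Q\cap\{u_{j+1},\dots,u_\nu\}).$$
Then $A_j\subseteq O_j\subseteq Q_j$, and all three equal $R$ when $j=\nu$. We follow the potential
$$\Phi=\tfrac14\gamma(A_j)+\tfrac12\gamma(O_j)+\tfrac14\gamma(Q_j).$$
Initially $\gamma=g^*$. We switch permanently to $\gamma=g$ just before the first step in which \sample evaluates $g$ on a set where $g\neq g^*$. If this never happens, we switch after step $\nu$. The final potential is therefore $g(R)$. The switch lowers $\Phi$ by at most $1/\eta$. The set $R$ and all evaluated sets have at most one element outside $W$, so by Claim~\ref{claim:agree} the switch costs nothing unless $\mathcal{E}$ occurs.

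Consider step $j$, and write $u=u_j$ and $z=z_u$. Condition on the membership in $R$ and in $Q$ of every element other than $u$. This determines the function $\gamma$ used in step $j$. It also determines the marginal values $a\geq b\geq d$ of $u$ under $\gamma$ with respect to $A_{j-1}$, $O_{j-1}-u$ and $Q_{j-1}-u$. By the switching rule, $a$ is the number computed by \sample. If $u$ is large, then so is $d$, because all later elements are large and lie in $Q$. With $y=[u\in O']$, the expected change of $\Phi$ in step $j$ is
$$\xi=\tfrac14za+\tfrac12(z-y)b+\tfrac14(z-\Pr[u\in Q])d.$$
We show that $\xi\geq c_u(p_u-y)$.

Suppose that $u$ is small. Then $z=3(1-z)p_u$, so $c_up_u=za/4$. If $y=0$, then $\xi=za/4+z(b-d)/2\geq c_up_u$. If $y=1$, then
$$\xi=\tfrac14za-(1-z)\big(\tfrac12b+\tfrac14d\big)\geq\tfrac14za-\tfrac34(1-z)a=c_u(p_u-1).$$

Suppose that $u$ is large. Use $b\geq d$ if $y=0$, and $b\leq a$ if $y=1$. In both cases,
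$$\xi\geq\tfrac14za+\tfrac14(3z-1)d-c_uy=c_u(p_u-y)+\tfrac14\big(p_u-\tfrac12\big)^2(a-d),$$
where the equality follows by substituting $z=1/4+p_u/2$. The last term is non-negative.

Now sum over all steps and average over $V_0$. Since $c_u=0$ outside $V_0$ and $g^*(Q_0)\geq0$,
$$G(p)\geq\tfrac14g^*(\emptyset)+\tfrac12\E g^*(O'\cap V_0)+\langle\E c,p-\mathbf{1}_{O'}\rangle-\Pr[\mathcal{E}]/\eta.$$
By \eqref{eq:sampling} and \eqref{eq:gstar}, $\E g^*(O'\cap V_0)\geq(1-\epsilon)g^*(O')\geq1-2\epsilon-\Delta$. The first two terms therefore sum to at least $(2\Delta-3\epsilon)/4+(1-2\epsilon-\Delta)/2\geq1/2-2\epsilon$.
\end{proof}

\subsection{The Algorithm \round}
\label{sec:round}
\round (Algorithm~\ref{alg:round}) takes a pair $(X,V)$ and a budget $B$. It performs projected gradient ascent over $\Omega=\{p\in[0,1]^V:\sum_uw(u)p_u\leq B\}$, always using a direction supplied by an unsatisfied constraint. If it reaches a point at which all constraints are satisfied in expectation, it rounds that point. Otherwise it revisits a random iteration and names an element to be discarded.

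The estimates on Lines~\ref{line:value} and~\ref{line:direction} are averages over independent calls to \sample. Each $g_i(R)$ is within $n$ of $g_i(\emptyset)$, and $|c_u|\leq1$. By Hoeffding's inequality, $\poly(n,m,1/\epsilon)$ calls suffice to make all estimates in a run accurate with probability at least $1/2$. So \round takes $\poly(n,m,1/\epsilon)$ time.

\begin{algorithm}[t]
\caption{\round}\label{alg:round}
\textbf{Input}: $(X,V)$, $B\geq0$\\
\textbf{Output}: a subset of $U$, or an element of $V$
\begin{algorithmic}[1]
\STATE $q\gets(2n/\epsilon)^2$; $p^1\gets0$
\FOR{$s=1,\dots,q$}
\STATE Estimate $G_i(p^s)$ to within $\epsilon$, for every $i$\label{line:value}
\IF{all $m$ estimates are at least $1/2-5\epsilon$}
\STATE Draw a fresh $R$ from \sample$(p^s,1)$ and \textbf{return} the set $X\cup R$\label{line:return}
\ENDIF
\STATE Let $i_s$ be an index whose estimate is below $1/2-5\epsilon$
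\STATE Let $\hat c^s$ estimate $\E c$ for \sample$(p^s,i_s)$ to within $\epsilon/(2n)$ in each coordinate\label{line:direction}
\STATE $p^{s+1}\gets$ the Euclidean projection of $p^s+\hat c^s/\sqrt q$ onto $\Omega$
\ENDFOR
\STATE Draw $s$ uniformly from $\{1,\dots,q\}$, and draw a fresh $W$ from \sample$(p^s,i_s)$
\STATE \textbf{return} a uniformly random element of $L=\cl_{i_s}(W)\setminus W$ (abort if $L=\emptyset$)
\end{algorithmic}
\end{algorithm}

\subsubsection{Theoretical Guarantees of \round}
We use the following concentration bound from \citet{vondrak}. If $g$ is non-negative and submodular with marginal values in $[-1,1]$, and $R$ has a product distribution, then
\begin{equation}
\label{eq:concentration}
\Pr\big[g(R)\leq(1-\epsilon)\E g(R)\big]\leq\exp\big(-\epsilon^2\,\E g(R)/4\big).
\end{equation}

\begin{lemma}
\label{lem:round}
Let $(X,V)$ be prepared for $O'$, and let $B\geq w(O')$. With probability at least $\epsilon^4\eta^5/16$, \round returns one of the following:
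\begin{itemize}[noitemsep]
\item[(i)] a set $S$ with $w(S)\leq w(X)+3(1+\epsilon)B$ and $f_i(S)\geq1/2-7\epsilon$ for all $i$;
\item[(ii)] an element of $\bigcup_i\Gamma_i$.
\end{itemize}
\end{lemma}
\begin{proof}
Fix an outcome of the estimates in which all of them are accurate. It suffices to show that the final random choices then succeed with probability at least $\epsilon^4\eta^5/8$.

First suppose that Line~\ref{line:return} is reached. Then $G_i(p^s)\geq1/2-6\epsilon\geq1/4$ for every $i$. Applying \eqref{eq:concentration} to $g_i/(3\eta)$ gives
$$\Pr[g_i(R)<1/2-7\epsilon]\leq\exp\big(-\epsilon^2/(48\eta)\big)\leq\epsilon/(4m).$$
Since $z_u\leq3p^s_u$, we have $\E w(R)\leq3B$. By Markov's inequality, $w(R)\leq3(1+\epsilon)B$ with probability at least $\epsilon/(1+\epsilon)\geq\epsilon/2$. As $f_i(X\cup R)\geq g_i(R)$, outcome (i) has probability at least $\epsilon/4$.

Now suppose that all $q$ iterations are completed. Let $y=\mathbf{1}_{O'}$, which lies in $\Omega$. Projection onto $\Omega$ does not increase the distance to $y$, so
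$$\|p^{s+1}-y\|^2\leq\|p^s-y\|^2-\frac{2}{\sqrt q}\langle\hat c^s,y-p^s\rangle+\frac nq.$$
Summing over $s$ shows that the average of $\langle\hat c^s,y-p^s\rangle$ is at most $n/\sqrt q=\epsilon/2$. With the true means in place of the $\hat c^s$, the average is at most $\epsilon$. Let $\mathcal{E}_s$ be the event of Lemma~\ref{lem:sample} for $(p^s,i_s)$. Since $G_{i_s}(p^s)<1/2-4\epsilon$, that lemma bounds the $s$th true inner product from below by $2\epsilon-\Pr[\mathcal{E}_s]/\eta$. Therefore
\begin{equation}
\label{eq:average}
\frac1q\sum_{s=1}^q\Pr[\mathcal{E}_s]\geq\epsilon\eta.
\end{equation}

Fix $s$ with $\Pr[\mathcal{E}_s]>0$, and let $i=i_s$. Because $|\Gamma_i|\leq1/\eta$, some $v\in\Gamma_i$ satisfies $\Pr[v\in\cl_i(W-v)]\geq\eta\Pr[\mathcal{E}_s]$. This event is independent of the event $v\notin W$, which has probability at least $\epsilon$. If both occur, then $v\in L$. Averaging over $s$ and using \eqref{eq:average}, we find that $L$ meets $\bigcup_i\Gamma_i$ with probability at least $\epsilon^2\eta^2$.

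It remains to bound $|L|$. Given $W$, each element of $W$ lies in $R$ with probability at least $1/3$. So \eqref{eq:sampling} gives $\E g_{i_s}(W)\leq3G_{i_s}(p^s)\leq2$ for every $s$, and \eqref{eq:size} gives $\E|L|\leq2/\eta$. By Markov's inequality, $|L|>4/(\epsilon^2\eta^3)$ with probability at most $\epsilon^2\eta^2/2$. Outcome (ii) thus has probability at least $(\epsilon^2\eta^2/2)(\epsilon^2\eta^3/4)=\epsilon^4\eta^5/8$.
\end{proof}

\subsection{The Algorithm \cover}
\label{sec:cover}
\cover runs independent trials, each of which guesses a program and a budget (Algorithm~\ref{alg:cover}). The budget is drawn from
$$\mathcal{B}=\{0\}\cup\big\{(1+\epsilon)^jw(u):u\in U,\ j=0,1,\dots,\lceil\log_{1+\epsilon}n\rceil\big\}.$$
For every $O'\subseteq U$, some $B\in\mathcal{B}$ satisfies $w(O')\leq B\leq(1+\epsilon)w(O')$. Indeed, if $O'$ is non-empty and $u$ is its most expensive element, then $w(u)\leq w(O')\leq nw(u)$.

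Among the sets $S$ returned by the trials that satisfy $f_i(S)\geq1/2-7\epsilon$ for all $i$, \cover outputs the cheapest.

\begin{algorithm}[t]
\caption{One trial of \cover}\label{alg:cover}
\textbf{Input}: an instance of \ssc, $\epsilon$\\
\textbf{Output}: $S\subseteq U$, unless the trial or one of its subroutines aborts
\begin{algorithmic}[1]
\STATE Draw a length uniformly from $\{0,\dots,15m/\theta\}$, and a uniform program of that length
\STATE $(X,V)\gets$ the output of \prepare on this program
\STATE Draw $B$ uniformly from $\mathcal{B}$
\FOR{$j=0,\dots,m/\eta$}
\STATE Run \round on $(X,V)$ and $B$
\STATE If it returns a set $S$, \textbf{return} $S$; if it returns an element $v$, set $V\gets V-v$
\ENDFOR
\STATE \textbf{abort}
\end{algorithmic}
\end{algorithm}

\subsubsection{Theoretical Guarantees of \cover}
The bounds in the introduction follow from the next two theorems by rescaling $\epsilon$.

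\begin{theorem}
\label{thm:main}
Let $1/\epsilon\geq24$ be an integer. Suppose that \cover is run on an instance of \ssc, with the number of trials given in the proof. Then:
\begin{itemize}[noitemsep]
\item[(i)] With probability at least $3/4$, it returns a set $S$ such that $w(S)\leq(5+7\epsilon)OPT$ and $f_i(S)\geq(1/2-7\epsilon)\tau_i$ for all $i$;
\item[(ii)] It uses $\exp(O(\epsilon^{-3}m\ln^2(m/\epsilon)))\cdot n^{O(1)}$ time and value queries, where both hidden constants are absolute.
\end{itemize}
\end{theorem}
\begin{proof}
There are $\poly(m/\epsilon)$ different instructions, so a trial draws the program of Lemma~\ref{lem:prepare} with probability $(\epsilon/m)^{O(m/\theta)}$. The resulting pair is prepared for a set $O'$ with $w(O')\leq OPT$ and $w(X)+3w(O')\leq5\,OPT$. With probability at least $1/|\mathcal{B}|$, the trial then draws a budget with $w(O')\leq B\leq(1+\epsilon)w(O')$.

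Say that a call to \round \textit{succeeds} if it has one of the two outcomes in Lemma~\ref{lem:round}. An element of $\bigcup_i\Gamma_i$ is not in $O'$. After it is removed from $V$ and from every $\Gamma_i$, the pair is still prepared for $O'$. So Lemma~\ref{lem:round} applies to each call, provided that all earlier calls succeeded. Outcome (ii) can occur at most $\sum_i|\Gamma_i|\leq m/\eta$ times. Hence, with probability at least $(\epsilon^4\eta^5/16)^{m/\eta+1}$, all calls succeed and the last one has outcome (i). The returned set then meets the value guarantee, and
$$w(S)\leq w(X)+3(1+\epsilon)^2w(O')\leq(5+7\epsilon)OPT.$$

By \eqref{eq:parameters}, $1/\theta=O(\epsilon^{-3}\ln(m/\epsilon))$. Multiplying the three probabilities shows that a trial returns such a set with probability at least
$$\pi=\frac{1}{|\mathcal{B}|}\exp\big(-c_0\,\epsilon^{-3}m\ln^2(m/\epsilon)\big)$$
for an absolute constant $c_0$. We run $\lceil2/\pi\rceil$ trials, which all fail with probability at most $e^{-2}<1/4$. This proves (i). Each trial takes $\poly(n,m,1/\epsilon)$ time and $|\mathcal{B}|=\poly(n/\epsilon)$, which proves (ii).
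\end{proof}

\begin{theorem}
\label{thm:small}
Let $1/\epsilon\geq24$ be an integer, and let $\eta$ be as in \eqref{eq:parameters}. Suppose that an instance of \ssc satisfies $|f_i(u\mid S)|\leq\eta\tau_i$ for all $i$, $u$ and $S$. Then a $(3+7\epsilon,1/2-7\epsilon)$-bicriteria solution can be found with probability at least $3/4$ in $\poly(n,m,1/\epsilon)$ time.
\end{theorem}
\begin{proof}
Let $O$ be optimal. After scaling, $f_i(T)\geq1-\eta|T\sd O|$ for all $T$. So $(\emptyset,U)$ is prepared for $O$, with $\Delta_i=0$ and $\Gamma_i=\emptyset$, and outcome (ii) of Lemma~\ref{lem:round} is impossible. For each $B\in\mathcal{B}$, run \round on this pair $32/(\epsilon^4\eta^5)$ times. Output the cheapest returned set that meets the value guarantee. For a budget in $[OPT,(1+\epsilon)OPT]$, some run has outcome (i) with probability at least $3/4$. Its cost is at most $3(1+\epsilon)^2OPT\leq(3+7\epsilon)OPT$.
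\end{proof}

\appendix
\section{Additional Content to Section \ref{sec:algorithms}}
This appendix proves the query lower bound. All but one of the constraints force a solution to encode a codeword of a known code. The remaining constraint accepts only one hidden codeword, and each query rules out only a constant number of candidates.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We use asymptotically good low-density parity-check codes \citep{ss}. There are constants $\rho\in(0,1)$ and $d_0$ such that, for infinitely many $\ell$, some linear code $\mathcal{C}\subseteq\{0,1\}^\ell$ has dimension and minimum distance at least $\rho\ell$, and is defined by at most $\ell$ parity checks on at most $d_0$ coordinates each.

\textit{Nearly disjoint sets.} Fix integers $t>2/\beta$ and $d\geq2$ with $(1-\rho)^{d/t^2}<1/4$, and let $\lambda=\ell/t^2$. Draw $e_1,\dots,e_\ell$ independently and uniformly from the $d$-tuples of coordinates. A fixed non-zero codeword vanishes on more than $\lambda$ of the tuples with probability at most $2^\ell(1-\rho)^{d\lambda}<2^{-\ell}$. We may therefore fix tuples for which no non-zero codeword does so. Let $E=\{1,\dots,\ell\}\times\{0,1\}^d$, and for $x\in\mathcal{C}$ let
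$$A_x=\{(j,x|_{e_j}):1\leq j\leq\ell\}\subseteq E.$$
Then $|A_x|=\ell$. By linearity, $|A_x\cap A_y|\leq\lambda$ for $x\neq y$. Write $A_I=\bigcup_{x\in I}A_x$.

\textit{The hidden function.} Let $\phi(s)=2\ell s/t-\lambda\binom s2$. For integers $0\leq s\leq2t$ we have $\phi(s)\geq\ell s/t$. For $\mathcal{D}\subseteq\mathcal{C}$ and $S\subseteq E$, define
$$r_{\mathcal{D}}(S)=\min\Big\{\ell,\ \min_{I\subseteq\mathcal{D},\,|I|\leq t}\big(|S\setminus A_I|+\phi(|I|)\big)\Big\}.$$
This function is non-negative and monotone. To check submodularity, consider $S,S'\subseteq E$. If either has value $\ell$, the inequality follows from monotonicity. Otherwise let $I$ and $I'$ be minimizers for $S$ and $S'$, and let $\kappa=\lambda\,|I\setminus I'|\,|I'\setminus I|$. At most $\kappa$ elements lie in $(A_I\cap A_{I'})\setminus A_{I\cap I'}$. Since $|S\setminus A|$ is submodular in the pair $(S,A)$,
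$$|S\setminus A_I|+|S'\setminus A_{I'}|\geq|(S\cup S')\setminus A_{I\cup I'}|+|(S\cap S')\setminus A_{I\cap I'}|-\kappa.$$
A direct calculation gives
$$\phi(|I|)+\phi(|I'|)=\phi(|I\cup I'|)+\phi(|I\cap I'|)+\kappa.$$
Add the two relations. The terms for the intersection sum to at least $r_{\mathcal{D}}(S\cap S')$. The terms for the union sum to at least $r_{\mathcal{D}}(S\cup S')$: this holds by definition if $|I\cup I'|\leq t$, and otherwise because $\phi(|I\cup I'|)\geq\ell$. So $r_{\mathcal{D}}$ is submodular.

For $I\subseteq\mathcal{C}-x$ with $|I|\leq t$, we have $|A_x\setminus A_I|+\phi(|I|)\geq\ell-\lambda|I|+\ell|I|/t\geq\ell$. Hence
\begin{equation}
\label{eq:gap}
r_{\mathcal{C}-x}(A_x)=\ell,\qquad
r_{\mathcal{C}-x}(A_y)\leq\phi(1)<\beta\ell\quad\text{for }y\in\mathcal{C}-x.
\end{equation}

\textit{The instance.} The universe consists of $E$ and two \textit{literals} $v^0,v^1$ for each coordinate $v$. For any fixed $Z$, the functions $[S\cap Z\neq\emptyset]$ and $[Z\not\subseteq S]$ are non-negative and submodular. With threshold $1$, we use such functions to require the following.
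\begin{enumerate}[noitemsep,label=(\alph*)]
\item For each coordinate $v$, $S$ contains $v^0$ or $v^1$.
\item For each parity check and each assignment to its coordinates that violates it, $S$ does not contain all literals of that assignment.
\item For each $(j,\sigma)\in E$ and each position $h\leq d$, with $v$ the $h$th entry of $e_j$, $S$ does not contain both $(j,\sigma)$ and $v^{1-\sigma_h}$.
\end{enumerate}
The instance for a hidden $x\in\mathcal{C}$ has one more constraint, $r_{\mathcal{C}-x}(S\cap E)\geq\ell$, and unit costs. It is feasible, since $A_x$ together with the literals of $x$ meets all constraints. Its size satisfies $n=(2^d+2)\ell\leq d2^d\ell\leq m=O_\beta(\ell)$.

Suppose that $S$ reaches a $\beta$ fraction of every threshold. Then (a)--(c) hold exactly. Define $y(S)\in\{0,1\}^\ell$ by letting its $v$th coordinate be $0$ if $v^0\in S$ and $1$ otherwise. By (a), $S$ contains all literals of $y(S)$. By (b), $y(S)$ is a codeword, and by (c), $S\cap E\subseteq A_{y(S)}$. Monotonicity and \eqref{eq:gap} now force $y(S)=x$. So a given set is a correct output for at most one $x$.

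\textit{Counting queries.} Let the algorithm make at most $q$ queries, and fix its random choices. Run it for at most $q$ queries with $r_{\mathcal{C}}$ in place of $r_{\mathcal{C}-x}$. The other constraints do not depend on $x$. For any $S\subseteq E$, the values $r_{\mathcal{C}}(S)$ and $r_{\mathcal{C}-x}(S)$ can differ only if $x$ belongs to every minimizing set $I$, which is true of at most $t$ codewords. Thus for all but $tq$ codewords $x$, the run on the instance for $x$ coincides with this run. The algorithm is therefore correct for at most $tq+1$ codewords. Averaging over its random choices gives $tq+1\geq|\mathcal{C}|/2\geq2^{\rho\ell-1}$. Since $m=O_\beta(\ell)$, this yields $q\geq2^{cm}$ for some $c=c(\beta)>0$ and all sufficiently large admissible $\ell$.
\end{proof}

\end{document}
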